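# The Hardest Partial Gates and the Cost of Identifying their Solution Sets

Claude

*Autonomous unpublished manuscript*

**Key words:** Decision trees, attribute-efficient learning, diagnostic tests, upper/lower bounds, extremal set theory.

## Abstract

Some of the $n$ inputs of a known Boolean gate have been disconnected, and we wish to learn from its outputs which inputs still act on it. About $n$ queries suffice for OR, AND, Parity, and Threshold gates. We determine the cost for the worst gate. When disconnected inputs read 0, the cost is $\varphi^n$ up to a polynomial factor, where $\varphi$ is the golden ratio. When the number $k$ of connected inputs is also given, it is $\binom{k}{\min\{n-k,\lfloor k/2\rfloor\}}\log\frac{2n}{k}$ up to a factor $O(k^{3/2})$. When each disconnected input may read either 0 or 1, the cost is $2^{(\alpha+o(1))n}$, where $\alpha=0.7729\ldots$ is the positive fixed point of the binary entropy function. This closes the gap between the exponents $1/2$ and $0.773$ that Noskov left in 1974. The lower bounds hold for adaptive randomized algorithms, and the upper bounds are deterministic and nonadaptive.

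## 1 Introduction

A *partial gate* is a known gate that receives only some of its inputs. Uehara and Tsuchida [9] asked how many queries are needed to find those inputs, which form the *solution set*. They stressed that the gate is known, and that this sets the problem apart from learning an unknown formula. For OR, AND, Parity, and Threshold gates they met the information theoretic bound exactly when the number $k$ of connected inputs is unknown, and asymptotically when $k$ is given and small. Uehara, Tsuchida, and Wegener [10] formulated the problem for an arbitrary gate, in which $n-k$ inputs are replaced by given constants.

In this paper, we determine how hard the problem can be for an arbitrary gate, and hence how much it is worth to know the gate.

The nonadaptive form of this question is a classical problem in the theory of testing. A *complete diagnostic test* for the inputs of a gate is a set of queries that tells apart all the functions obtainable by fixing inputs to constants. Let $D_{01}(n)$ be the size of a smallest such test for the worst gate with $n$ inputs. Let $D_0(n)$ be the same quantity when the only constant is 0. Noskov [7] placed $D_{01}(n)$ between $2^{n/2}$ and $2^{0.773n}$, up to polynomial factors. Popkov [8] proved a lower bound with exponent $1/2$ for $D_0(n)$, and further work is described in the thesis of Antyufeev [1]. To our knowledge, neither exponent has been improved for either function.

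Let $\varphi=(1+\sqrt5)/2$, let $H$ be the binary entropy function, and let $\alpha=0.7729\ldots$ be the positive root of $H(\alpha)=\alpha$. For $1\le k<n$, put
$$\Phi(n,k)=\binom{k}{\min\{n-k,\lfloor k/2\rfloor\}},\qquad \Psi(n,k)=\min\left\{2^k,\binom nk\right\}.$$
For the worst gate, we obtain the following results.

(1) If disconnected inputs read 0, the number of queries is between $\Omega(\varphi^n/n^2)$ and $O(n\varphi^n)$. Thus the exponent of $D_0(n)$ is $\log_2\varphi=0.6942\ldots$, strictly between the earlier ones.

(2) If $k$ is also given, the number of queries is within a factor $O(k^{3/2})$ of $\Phi(n,k)\log\frac{2n}k$, for every $k$.

(3) If disconnected inputs may read 0 or 1, the number of queries is $2^{(\alpha+o(1))n}$. Thus Noskov's upper bound has the right exponent. When $k$ is given, the answer is $\Psi(n,k)$ up to a factor $2^{O(\sqrt{n\log n})}$.

An *unknown* function of $k$ out of $n$ variables can be learned with $2^kk^{O(1)}\log n$ queries [4]. By (2), knowing the gate saves at most a factor polynomial in $k$ in the worst case, as long as $k\le 2n/3$. It saves an exponential factor once $k/n$ is a constant above $2/3$.

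The lower bounds use gates with many restrictions that are pairwise disjoint conjunctions. Constructing them is a Sperner capacity problem for a pair of graphs. The device of comparing two sequences at their first and last differences, and the appearance of the golden ratio in such problems, come from the work of Cohen, Körner, and Simonyi [3] and Gargano, Körner, and Vaccaro [5]. We give direct constructions, from domino tilings and from erasure codes. The upper bounds in (1) and (2) combine random queries with the set-pair inequality of Bollobás [2]. The upper exponent in (3) is Noskov's. We have not seen his original paper, and we include a proof so that nothing below depends on it.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $X+i=X\cup\{i\}$, and $X-i=X\setminus\{i\}$. The symbol $\triangle$ denotes symmetric difference, and $\log$ has base 2. A *query* is the set $X\subseteq[n]$ of inputs that are set to 1. A *gate* is a function $g:2^{[n]}\to\{0,1\}$.

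**Definition 1** For disjoint $S,C\subseteq[n]$, let
$$g_{S,C}(X)=g\big((X\cap S)\cup C\big),\qquad g_S=g_{S,\emptyset}.$$
The inputs in $S$ are connected, those in $C$ read 1, and the others read 0.

(1) $\mathsf P_0(g,k)$ consists of all $g_S$ with $|S|=k$.

(2) $\mathsf P_{01}(g,k)$ consists of all $g_{S,C}$ with $|S|=k$.

Their unions over $0\le k\le n$ are $\mathsf P_0(g)$ and $\mathsf P_{01}(g)$.

Case (1) also covers any other constants known in advance, since we may negate inputs.

A connected input of a general gate may have no effect on the output, and then no query can detect it. We therefore call $i$ a *solution* of $f$ if $f(X-i)\ne f(X+i)$ for some $X$. Such an $X$ is a *witness* for $i$. The *solution set* of $f$ is the set of all its solutions. For nonconstant partial gates of the four types in [9], it is the set of connected inputs.

If $R$ is the solution set of $g_{S,C}$, then $g_{S,C}=g_{R,C}$. In particular, the solution set determines the function in $\mathsf P_0(g)$.

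A query *separates* two functions if they give different answers to it. A *test* for a class is a set of queries that separates every two members with different solution sets.

**Definition 2** $\mathrm{Low}_0(n,k)$ is the maximum, over gates $g$ with $n$ inputs, of the least worst-case expected number of queries of an adaptive Las Vegas algorithm that finds the solution set in $\mathsf P_0(g,k)$. $\mathrm{Up}_0(n,k)$ is the maximum over $g$ of the least size of a test for $\mathsf P_0(g,k)$. The other three classes define $\mathrm{Low}_0(n)$, $\mathrm{Low}_{01}(n,k)$, $\mathrm{Low}_{01}(n)$, and the corresponding values of $\mathrm{Up}$.

Always $\mathrm{Low}\le\mathrm{Up}$. Moreover, $\mathrm{Up}_0(n)=D_0(n)$ and $\mathrm{Up}_{01}(n)\le D_{01}(n)$. When $k$ is given, we assume $1\le k<n$. All constants hidden in asymptotic notation are absolute.

We use three standard facts.

**(F1)** For $m\ge1$ and $0\le c\le m$, we have $2^{mH(c/m)}/\sqrt{2m}\le\binom mc\le 2^{mH(c/m)}$.

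**(F2)** (Bollobás [2]) If finite sets $A_j,B_j$ satisfy $A_j\cap B_{j'}=\emptyset$ exactly when $j=j'$, then $\sum_j\binom{|A_j|+|B_j|}{|A_j|}^{-1}\le1$.

**(F3)** (Mann and Whitney [6]) In a uniformly random word with $a$ letters M and $c$ letters D, the number of pairs in which a D precedes an M has variance $ac(a+c+1)/12$.

## 3 Lower bounds

Our hard gates are built from the following objects.

**Definition 3** A *separated system* of size $M$ on $[n]$ is a list of pairs $(P_1,S_1),\dots,(P_M,S_M)$ of subsets of $[n]$ such that the $S_j$ are distinct and, for all $j\ne j'$,

(A) $P_j\triangle P_{j'}$ contains an element outside $S_j$, and

(B) $P_j\triangle P_{j'}$ contains an element of $S_j\cap S_{j'}$.

**Proposition 1** Suppose that there is a separated system of size $M$ on $[n]$ with all $|S_j|=k$. Then $\mathrm{Low}_{01}(n,k)\ge M/3$. If also $P_j\subseteq S_j$ for all $j$, then $\mathrm{Low}_0(n,k)\ge M/3$.

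**Proof.** Let $g$ output 1 exactly on $P_1,\dots,P_M$, and put $f_j=g_{S_j,\,P_j\setminus S_j}$. By (A), the only accepted set that agrees with $P_j$ outside $S_j$ is $P_j$ itself. Hence
$$f_j(X)=1\iff X\cap S_j=P_j\cap S_j .$$
Thus $f_j$ is a conjunction of literals with solution set $S_j$. By (B), no query is accepted by two of the $f_j$. If $P_j\subseteq S_j$, then $f_j\in\mathsf P_0(g,k)$.

Fix the random bits of an algorithm, and consider the run in which every answer is 0. At each query, at most one $f_j$ leaves this run. If the run halts, its output is correct for at most one $f_j$. So at most $t+1$ of the functions are identified within $t$ queries, and the average number of queries over $j$ is at least $(M-1)/2$. Averaging over the random bits preserves this bound.

The bound is at least $M/3$ when $M\ge3$. When $M<3$, it suffices to note that the OR gate needs at least one query. ∎

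The same argument shows that an algorithm that asks at most $t$ queries, and is allowed to err, succeeds with probability at most $(t+1)/M$ on some $f_j$.

First, we treat disconnected inputs that read 0.

**Lemma 2** Let $k\ge1$ and $0\le c\le k$. There is a separated system on $[k+c]$ of size at least $\frac38k^{-3/2}\binom kc$ in which $P_j\subseteq S_j$, $|P_j|=k-c$, and $|S_j|=k$.

**Proof.** Put $a=k-c$. Tile the row of cells $1,\dots,k+c$ with $a$ monominoes and $c$ dominoes. There are $\binom kc$ tilings. For a tiling, let $S$ be the set of right ends of all tiles, and let $P=\{p_1<\dots<p_a\}$ be the set of cells covered by monominoes. Then $P\subseteq S$, and each of $P$ and $S$ determines the tiling.

If $d_r$ dominoes precede the $r$th monomino, then $p_r=r+2d_r$. Call $\sum_r d_r$ the *weight* of the tiling. By (F3), the weight of a random tiling has variance $\sigma^2\le k^3/24$. By Chebyshev's inequality, at least three quarters of the tilings have weight within $2\sigma$ of the mean. This range contains at most $4\sigma+1\le2k^{3/2}$ integers. Hence at least $\frac38k^{-3/2}\binom kc$ tilings share one weight, and we keep these. Let $(P,S)$ and $(P',S')$ come from two of them.

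(A) Suppose that $P'\subseteq S$. We claim that $p'_r\ge p_r$ for every $r$. Otherwise take the least $r$ with $p'_r<p_r$, and put $p_0=p'_0=0$. Then
$$p_{r-1}\le p'_{r-1}<p'_r<p_r .$$
In the first tiling, the cells strictly between $p_{r-1}$ and $p_r$ are covered by dominoes. Since $p'_r\equiv r$ and $p_{r-1}\equiv r-1\pmod 2$, the cell $p'_r$ is the left half of one of these dominoes. So $p'_r\notin S$, a contradiction.

The weights are equal, so $\sum p'_r=\sum p_r$. The claim now gives $P'=P$, which is impossible. Therefore $P'$ has an element outside $S$, and this element is not in $P$.

(B) Remove the common final tiles of the two tilings. Both remainders end at the same cell, one with a monomino and the other with a domino. That cell lies in $S\cap S'$ and in exactly one of $P,P'$. ∎

**Theorem 3** (1) $\mathrm{Low}_0(n)=\Omega(\varphi^n/n^2)$. (2) $\mathrm{Low}_0(n,k)=\Omega\big(k^{-3/2}\,\Phi(n,k)\log\frac{2n}{k}\big)$.

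**Proof.** (1) Put $q=\varphi^{-2}$, so that $1-q=\varphi^{-1}$. Let $c=\lfloor qn/(1+q)\rfloor$ and $k=n-c$. Then $c=qk+O(1)$, and Stirling's formula gives
$$\binom kc\varphi^{-n}=\binom kc(1-q)^{k-c}q^c=\Theta(n^{-1/2}).$$
Apply Lemma 2 and Proposition 1.

(2) If $n<4k$, the logarithm is bounded. Apply Lemma 2 with $c=\min\{n-k,\lfloor k/2\rfloor\}$, regard the system as one on $[n]$, and use Proposition 1. If $k\le2$, the information theoretic bound $\log\binom nk$ for the OR gate suffices.

Now let $n\ge4k$ and $k\ge3$. Apply Lemma 2 with the parameters $k-2$ and $\lfloor k/2\rfloor-1$. This gives a system of size $M=\Omega(k^{-3/2}\Phi(n,k))$ on $[m]$, where $m\le3k/2$, and every $P_j$ is nonempty. Let $g$ and $f_j$ be as in Proposition 1, on the inputs $[m]$. Put $Y=[n]\setminus[m]$, so that $|Y|\ge n/2\ge k$. Consider the gate that accepts $X$ exactly when $g(X\cap[m])=1$ and $|X\cap Y|$ is odd.

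Connecting $k$ inputs of $Y$ gives the zero function. Connecting $S_j$ and two inputs $u,v\in Y$ gives the nonconstant function $f_j\wedge(x_u\oplus x_v)$. Before a Las Vegas algorithm halts on the zero function, it must have asked a query accepted by each of these functions.

So, for each $j$ and all distinct $u,v\in Y$, some query accepted by $f_j$ contains exactly one of $u,v$. This takes at least $\log|Y|$ queries for each $j$. No query serves two values of $j$, so the algorithm asks at least $M\log(n/2)$ queries. ∎

The hard gate in (1) has a small circuit. A set $\{p_1<\dots<p_a\}$ comes from a tiling exactly when $p_r\equiv r\pmod2$ for all $r$. So the gate checks that $x_p=1$ implies $x_1+\dots+x_p\equiv p\pmod 2$, and that $\sum x_p$ and $\sum p\,x_p$ have prescribed values. With negations and repeated wires, this is a depth-three circuit of $O(n)$ gates of the four types studied in [9].

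Second, we let the disconnected inputs read either constant. We need a simple erasure code.

**Lemma 4** Let $s\ge1$, $e\ge0$, $\ell=s+e$, and $N=\big\lceil\frac12\min\{2^s,\binom\ell s\}\big\rceil$. There are sets $E_1,\dots,E_N\subseteq[\ell]$ and distinct $e$-element sets $B_1,\dots,B_N\subseteq[\ell]$ such that $E_u\triangle E_{u'}\not\subseteq B_v$ for all $u\neq u'$ and all $v$.

**Proof.** Identify vectors over $\mathbb F_2$ with their supports, and choose a uniformly random linear map $A:\mathbb F_2^{s-1}\to\mathbb F_2^\ell$. Call an $e$-set $B$ *good* if no nonzero $z$ has $Az\subseteq B$. A fixed $B$ fails to be good with probability less than $2^{s-1}2^{-s}=\frac12$. So for some $A$ at least half of the $e$-sets are good. Take $N$ good sets and the images of $N$ distinct vectors. ∎

**Theorem 5** (1) $\mathrm{Low}_{01}(n,k)\ge\Psi(n,k)\,2^{-O(\sqrt{n\log n})}$. (2) $\mathrm{Low}_{01}(n)\ge2^{\alpha n-O(\sqrt{n\log n})}$.

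**Proof.** (1) Let $L=\lceil\sqrt{n/\log n}\,\rceil$. If $k<L$, then $\Psi(n,k)\le2^L$ and the claim is trivial. Otherwise apply Lemma 4 with $s=\lfloor k/L\rfloor$ and $e=\lfloor(n-k)/L\rfloor$. Choose $L$ disjoint blocks of $\ell=s+e$ inputs, and identify each block with $[\ell]$. Fix a set $R$ of $k-Ls$ inputs outside the blocks. This is possible because $Le\le n-k$.

For every sequence $u=(u_0,\dots,u_L)$ over $[N]$ with $u_0=u_L=1$, define $(P_u,S_u)$ as follows. In block $t$, for $1\le t\le L$,
$$P_u\ \text{ is }\ E_{u_{t-1}}\triangle B_{u_t},\qquad S_u\ \text{ is }\ [\ell]\setminus B_{u_t}.$$
Outside the blocks, $P_u$ is empty and $S_u$ is $R$. Thus the disconnected inputs of one block select the codeword of the next. The sets $S_u$ are distinct and have size $k$. Let $u\ne u'$.

(A) Let $t$ be the first index with $u_t\ne u'_t$, so that $t\ge1$. In block $t$ the codewords agree, and $P_u\triangle P_{u'}$ is $B_{u_t}\triangle B_{u'_t}$. The sets $B_{u_t}$ and $B_{u'_t}$ are distinct and have equal size. Their symmetric difference therefore meets $B_{u_t}$, which lies outside $S_u$.

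(B) Let $t$ be the last index with $u_t\ne u'_t$, so that $t<L$. In block $t+1$, both $S_u$ and $S_{u'}$ are the complement of $B_{u_{t+1}}$, and $P_u\triangle P_{u'}$ is $E_{u_t}\triangle E_{u'_t}$. By Lemma 4, this set meets that complement.

We have a separated system of size $N^{L-1}$, and it remains to estimate this number. Clearly $2^{sL}\ge2^{k-L}$. Raising $x$ or $y$ by one multiplies $\binom{x+y}{x}$ by at most $n$, as long as the new sum is at most $n$. Together with (F1), this gives
$$\binom\ell s^L\ge(2n)^{-L/2}\binom{L\ell}{Ls}\ge(2n)^{-3L}\binom nk .$$
Hence $N^L\ge(2n)^{-4L}\Psi(n,k)$. Since $N\le2^s\le2^{n/L}$, we obtain
$$N^{L-1}\ge\Psi(n,k)\,2^{-4L\log(2n)-n/L}=\Psi(n,k)\,2^{-O(\sqrt{n\log n})}.$$
Proposition 1 completes the proof.

(2) Take $k=\lceil\alpha n\rceil$. By (F1) and $H(\alpha)=\alpha$, we have $\Psi(n,k)\ge2^{\alpha n-O(\log n)}$. ∎

## 4 Upper bounds

The next statement follows at once from the definition of a witness.

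**Proposition 6** Let $i$ be a solution of $f$ with witness $X$. If $i$ is not a solution of $f'$, then one of $X-i$ and $X+i$ separates $f$ from $f'$.

First, we match Theorem 3. Some witnesses are likely to be found by random queries. The following lemma shows that a short list covers all the remaining cases.

**Lemma 7** Let $\mathcal S$ be a family of at least two subsets of $[n]$, and let $0<q\le\frac12$, $N\ge1$, and $N'\ge0$. Suppose that every $S\in\mathcal S$ and every integer $0\le a<|S|$ satisfy at least one of
$$\text{(i)}\ \ (1-q)^aq^{|S|-a}\ge\frac1N,\qquad\qquad\text{(ii)}\ \ \binom{a+n-|S|}{a}\le N'.$$
Then, for every gate $g$, the class $\{g_S:S\in\mathcal S\}$ has a test of size at most $\lceil2N\ln|\mathcal S|\rceil+2nN'$.

**Proof.** Call $P$ *critical* for $i$ if $i\notin P$ and $g(P)\ne g(P+i)$. Then $i$ is a solution of $g_S$ exactly when $i\in S$ and $S$ contains a critical set for $i$. Call such a pair $(S,i)$ *easy* if some critical $P\subseteq S$ satisfies (i) with $a=|P|$, and *hard* otherwise. For a hard pair, every critical $P\subseteq S$ satisfies (ii).

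We must separate $g_S$ from $g_{S'}$ whenever some $i$ is a solution of the first and not of the second.

*Easy pairs.* Let $P$ be a critical set that makes $(S,i)$ easy, and put $a=|P|$. Form a query $X$ by including each input independently with probability $1-q$. With probability $(1-q)^aq^{|S|-1-a}$ we have $X\cap(S-i)=P$, and then $X$ is a witness for $i$. This event depends only on $X-i$. By Proposition 6, one of the two values of input $i$ then separates the functions, and that value has probability at least $q$.

So $X$ separates $g_S$ from $g_{S'}$ with probability at least $1/N$. After $\lceil2N\ln|\mathcal S|\rceil$ independent queries, the failure probability is at most $|\mathcal S|^{-2}$. There are fewer than $|\mathcal S|^2$ ordered pairs of distinct sets $S,S'$, so one choice of the queries works for all of them.

*Hard pairs.* Fix $i$, and let $\mathcal S_i$ be the family of $S\in\mathcal S$ for which $(S,i)$ is hard. Take an inclusion-minimal family $P_1,\dots,P_m$ of critical sets for $i$ such that every member of $\mathcal S_i$ contains one of them. By minimality, for each $j$ some $S_j\in\mathcal S_i$ contains $P_j$ and no other $P_{j'}$. So the pairs $(P_j,[n]\setminus S_j)$ satisfy the hypothesis of (F2). By (ii),
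$$1\ge\sum_{j=1}^m\binom{|P_j|+n-|S_j|}{|P_j|}^{-1},\qquad\text{and hence}\qquad m\le N'.$$
Ask $P_j$ and $P_j+i$ for all $j$. Every $S\in\mathcal S_i$ contains $i$ and some $P_j$, and this $P_j$ is a witness for $i$ in $g_S$. By Proposition 6, these queries handle all hard pairs $(S,i)$. Over all $i$, we ask at most $2nN'$ of them. ∎

**Theorem 8** (1) $\mathrm{Up}_0(n)=O(n\varphi^n)$. (2) $\mathrm{Up}_0(n,k)=O\big(k^{3/2}\,\Phi(n,k)\log\frac{2n}k\big)$.

**Proof.** (1) Apply Lemma 7 with $\mathcal S=2^{[n]}$, $q=\varphi^{-2}$, and $N=N'=\varphi^n$. Put $b=|S|-a$ and $c=n-|S|$, so that $a+b+c=n$. If $b\le c$, then
$$(1-q)^aq^b=\varphi^{-a-2b}\ge\varphi^{-n},$$
and (i) holds. If $b>c$, then $\binom{a+c}a(1-q)^aq^c\le1$ gives
$$\binom{a+c}{a}\le\varphi^{a+2c}\le\varphi^n,$$
and (ii) holds.

(2) Let $\mathcal S$ consist of all $k$-sets, so that $\ln|\mathcal S|=O(k\log\frac{2n}k)$. Put $c=n-k$.

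If $c\ge\lfloor k/2\rfloor$, take $q=\frac12$, $N=2^k$, and $N'=0$. Then (i) always holds, and $N=O(\sqrt k\,\Phi(n,k))$.

If $c<\lfloor k/2\rfloor$, take $q=c/k$, $N=2^{kH(c/k)}$, and $N'=\binom kc=\Phi(n,k)$. For $a\ge k-c$ we have $(1-q)^aq^{k-a}\ge(1-q)^{k-c}q^c=1/N$. For $a<k-c$ we have $\binom{a+c}{a}\le\binom kc$. So Lemma 7 applies. Here $n\le3k/2$, and (F1) gives $N\le\sqrt{2k}\,\Phi(n,k)$. ∎

Second, we match Theorem 5. Two functions may now differ although they have the same connected inputs, and we begin with such pairs.

**Lemma 9** Let $1\le c\le n/2$. For every gate $g$, there is a set of $O\big(n^{5/2}\binom nc\big)$ queries that separates any two distinct functions $g_{S,C}$ and $g_{S,C'}$ with $|S|\ge n-c$.

**Proof.** Fix a set $W$ of $2c$ inputs. We first handle all $S$ with $[n]\setminus S\subseteq W$.

For $Y\subseteq W$, define the function $G_Y(Z)=g(Y\cup Z)$ on the sets $Z\subseteq[n]\setminus W$. Start with the group of all distinct functions $G_Y$, each with an empty list. While a group has at least two members, choose a point $Z$ on which they do not all agree. Split the group by the value at $Z$, and add $Z$ to the list of every member of the smaller part, breaking ties arbitrarily.

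Each addition at least halves the group of the function concerned, so every list has at most $2c$ points. Any two distinct functions differ at a point on the list of one of them. We ask $Y\cup Z$ for each $Y\subseteq W$ and each $Z$ on the list of $G_Y$. These are at most $2c\,4^c$ queries.

Suppose that $g_{S,C}(X)\ne g_{S,C'}(X)$, and put $U=X\cap S\cap W$. Then $G_{U\cup C}\ne G_{U\cup C'}$. By symmetry, we may assume that they differ at a point $Z$ on the list of $G_{U\cup C}$. The query $U\cup C\cup Z$ has been asked, and its intersection with $S$ is $U\cup Z$. Its answers under the two functions are $G_{U\cup C}(Z)$ and $G_{U\cup C'}(Z)$, which differ.

It remains to choose the sets $W$. A random $2c$-set contains a fixed $c$-set with probability $\binom{2c}c/\binom nc$. Since $2^ne^{-n}<1$, there are $\big\lceil n\binom nc/\binom{2c}c\big\rceil$ sets $W$ such that every set of at most $c$ inputs lies in one of them. By (F1), $4^c\le2\sqrt c\binom{2c}c$, and the stated total follows. ∎

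**Theorem 10** (1) $\mathrm{Up}_{01}(n,k)\le n^{O(1)}\Psi(n,k)$. (2) (cf. Noskov [7]) $D_{01}(n)\le n^{O(1)}2^{\alpha n}$.

**Proof.** We build two sets of queries.

A uniformly random query separates two distinct functions, each with at most $k$ solutions, with probability at least $2^{-k}$. This is clear when their solution sets coincide. Otherwise some $i$ is a solution of only one of them. The witnesses for $i$ have density at least $2^{-(k-1)}$, and half of them separate the functions by Proposition 6. There are at most $9^n$ pairs of functions in $\mathsf P_{01}(g)$. So some set $T_1$ of $O(n2^k)$ queries separates all distinct members with at most $k$ solutions.

For $k\ge n/2+1$, apply Lemma 9 with $c=n-k+1$. Let $T_2$ consist of the resulting queries and all queries that differ from them in one input. Then $|T_2|\le n^{O(1)}\binom nk$. Let $i$ be a solution of $f=g_{S,C}$, where $|S|\ge k$. The functions
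$$g_{S-i,C}(X)=f(X-i)\qquad\text{and}\qquad g_{S-i,C+i}(X)=f(X+i)$$
are distinct. Lemma 9 therefore supplies a witness $X$ for $i$, and both $X-i$ and $X+i$ lie in $T_2$.

(1) The set $T_1$ is a test for $\mathsf P_{01}(g,k)$. When $k\ge n/2+1$, so is $T_2$, by Proposition 6. When $k<n/2+1$, we have $\binom nk\ge2^{k-1}$, and $T_1$ already gives the bound.

(2) We may assume that $n$ is large. Take $k=\lceil\alpha n\rceil$. By (F1), $|T_1\cup T_2|\le n^{O(1)}2^{\alpha n}$. Write two distinct members of $\mathsf P_{01}(g)$ as $g_{S,C}$ and $g_{S',C'}$, where $S,S'$ are their solution sets and $|S|\ge|S'|$.

If $|S|\le k$, then $T_1$ separates them. If $|S|>k$ and $S=S'$, then $T_2$ separates them by Lemma 9. If $|S|>k$ and $S\neq S'$, there is an $i\in S\setminus S'$, and $T_2$ separates them by Proposition 6. ∎

Theorems 3, 5, 8, and 10 combine as follows.

**Corollary 11**

(1) $\mathrm{Low}_0(n)$ and $\mathrm{Up}_0(n)=D_0(n)$ lie between $\Omega(\varphi^n/n^2)$ and $O(n\varphi^n)$.

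(2) $\mathrm{Low}_0(n,k)$ and $\mathrm{Up}_0(n,k)$ are within a factor $O(k^{3/2})$ of $\Phi(n,k)\log\frac{2n}k$.

(3) $\mathrm{Low}_{01}(n)$, $\mathrm{Up}_{01}(n)$, and $D_{01}(n)$ are all $2^{\alpha n\pm O(\sqrt{n\log n})}$.

(4) $\mathrm{Low}_{01}(n,k)$ and $\mathrm{Up}_{01}(n,k)$ are within a factor $2^{O(\sqrt{n\log n})}$ of $\Psi(n,k)$.

## 5 Concluding Remarks

For the worst gate, neither adaptivity nor randomness changes the exponential growth rate of the problem.

As in [8], the lower bound carries over to faults inside a circuit. In a NAND circuit, fixing an input to 0 has the same effect as fixing to 1 the outputs of all gates that it feeds. Hence *every* NAND circuit for the function in Theorem 3(1) needs $\Omega(\varphi^n/n^2)$ queries to diagnose gate outputs stuck at 1.

Two questions remain open. The first is the polynomial factor in Corollary 11(1), and whether adaptive algorithms attain a smaller factor than nonadaptive ones. The second is whether the bounds in Corollary 11(3) can also be brought within a polynomial factor of each other. The construction in Theorem 5 pays a polynomial factor for every block, and it loses one block's worth of choices at the ends. We do not know whether these losses can be avoided.
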